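# LEARNING RATES OF REGULARIZATION ALGORITHMS UNDER LABEL NOISE: LOWER BOUNDS VALID FOR EVERY KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a regularization algorithm can learn from noisy labels when its kernel is chosen in the best possible way. We show that one quantity governs the answer for every non-negative, convex, calibrated loss: the approximate factorization norm $\Gamma$ of the class of target classifiers. Suppose that labels are flipped independently at an arbitrarily small fixed rate. Then, for every kernel and regularization parameter, the algorithm with offset has worst-case excess misclassification error at least $c/\log m$ until the sample size $m$ reaches $\Gamma^2$. A converse bound holds in terms of the same norm. Thus majority functions of $d$ variables, which the linear support vector machine learns from polynomially many clean examples, require $2^{\Omega(d)}$ noisy examples to reach error $c/d$, whatever the kernel. We also separate support vector machines exponentially from regularization networks. The proofs decompose an arbitrary hypothesis space into a part of low complexity and a part on which the algorithm is stable.

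*Keywords*: Regularization algorithm; learning rate; label noise; algorithmic stability; factorization norm; lower bound.

AMS Subject Classification: 68Q32, 62H30, 62G05

## 1. Introduction

Chang, Xu, Zou and Zhang [5] argued that the performance of a regularization algorithm results from the joint action of hypothesis space complexity, algorithmic stability and data quality. They derived upper bounds for general losses, and asked for a systematic comparison of regularization networks and support vector machines (SVMs). Such a comparison needs lower bounds. These should hold for all kernels, since a poor rate can otherwise be blamed on the kernel. Three approaches to lower bounds are relevant here.

The first approach fixes the hypothesis space. Long and Servedio [14] showed that independent label flips can ruin the minimizer of any convex potential over linear functions. The effect depends on the model [15], and with a universal kernel it disappears as the sample size grows. Their result does not say how many examples this takes.

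The second approach shows that no small space can represent or approximate the target class [2, 10, 11]. In particular, Klivans and Sherstov [11] used approximate rank to limit regression-based agnostic learning. But a classifier needs only the correct sign, and for halfspaces the linear kernel already represents all the signs. These results therefore do not bound the misclassification error of the algorithm.

The third approach, and the closest to ours, is due to Daniely, Linial and Shalev-Shwartz [6]. They bounded from below the approximation ratio of kernel methods for halfspaces with margin $\gamma$, for every kernel and convex loss, at sample sizes $\exp(o(\gamma^{-2/7}))$. Their noise is placed adversarially, and their learners are required to nearly minimize the expected surrogate risk.

In this paper the noise has the same rate at every point, the target class is arbitrary, and nothing is assumed about the surrogate risk of the output. Theorem 3 shows that no kernel gives a rate better than $1/\log m$ while $m$ is below the square of the approximate factorization norm of the class. Theorem 4 is a converse. Hence a large margin is no protection once labels are noisy, and all the losses considered learn the same classes from quasi-polynomially many examples. Theorem 5 treats SVMs under variable noise, including data-dependent regularization parameters. It implies that every SVM can be exponentially slower than a regularization network when the regression function is linear. To our knowledge these results are new.

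Two ideas come from [6]: a kernel class either interpolates many points or is nearly low-dimensional, and in the second case a few noisy points control the size of the output. Our hard distributions are built from dual witnesses, as in communication complexity [13, 18].

Section 2 gives notation and tools. Sections 3 and 4 treat the sample error and the regularization error. Section 5 proves the main theorems and applies them, and Sec. 6 concludes.

## 2. Preliminaries

### 2.1. *Setting and notation*

Let $\mathcal X$ be a finite set. Our lower bounds extend to infinite spaces by restriction to finite subsets. For a distribution $\rho$ on $\mathcal X\times\{\pm1\}$, let $f_\rho(x)=\mathrm E[Y\mid X=x]$. With $\operatorname{sgn}0=1$, the excess misclassification error of $f$ is
$$\Delta_\rho(f)=\int |f_\rho|\,\mathbf 1\{\operatorname{sgn}f\ne\operatorname{sgn}f_\rho\}\,d\rho_{\mathcal X}.$$

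A *loss* is a convex function $\phi:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\phi'(0)<0$. The hinge, square, logistic and exponential losses are examples.

For a positive semidefinite kernel $K$, let $\mathcal H=\mathcal H_K+\mathbb R$, with the Hilbert seminorm $\|f\|=\min_b\|f-b\|_K$. Given an i.i.d. sample $\mathbf z=(X_j,Y_j)_{j\le m}$, the regularization algorithm with offset returns any
$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\{\mathcal E_m(f)+\lambda\|f\|^2\},\qquad \mathcal E_m(f)=\frac1m\sum_{j=1}^m\phi(Y_jf(X_j)).\tag{2.1}$$
A minimizer exists when both labels occur. If there is none, the output is arbitrary.

Fix a class $\mathcal C\subset\{\pm1\}^{\mathcal X}$ and $0<\eta<1/2$. Let $\mathcal P_\eta(\mathcal C)$ consist of the distributions with arbitrary marginal and $f_\rho=(1-2\eta)h$ for some $h\in\mathcal C$. This is the random classification noise model [1].

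**Definition 1** [13]. For $\alpha>1$, the *approximate factorization norm* $\Gamma_\alpha=\Gamma_\alpha(\mathcal C)$ is the least $R$ for which there are Euclidean vectors $|k_x|\le1$ and $|a_h|\le R$ with
$$1\le h(x)\langle a_h,k_x\rangle\le\alpha\qquad(h\in\mathcal C,\ x\in\mathcal X).\tag{2.2}$$

Without the upper inequality, this would be the inverse of the best margin attainable by a kernel.

We attach some auxiliary objects to $\phi$ and $\eta$. The conditional risk $\Phi(t)=(1-\eta)\phi(t)+\eta\phi(-t)$ is coercive and has $\Phi'(0)<0$. Let $a>0$ be its smallest minimizer. The function $\Phi$ is not affine on $(-\infty,0]$, since otherwise $\phi$ would be affine with negative slope on $[0,\infty)$. Fix $t_1>a$ such that $\Phi$ is not affine on $[-t_1,0]$.

Continue $\phi$ outside $[-t_1-1,t_1+1]$ by supporting lines and take the positive part. This gives a convex Lipschitz function $\psi$ with $0\le\psi\le\phi$. The function $\Psi(t)=(1-\eta)\psi(t)+\eta\psi(-t)$ agrees with $\Phi$ on that interval, has smallest minimizer $a$, and satisfies $\Psi(t)\ge\eta|\phi'(0)||t|$. Similarly,
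$$\phi(t)+\phi(-t)\ge|\phi'(0)||t|.\tag{2.3}$$

We write $\mathcal E_{p,r}(f)=\mathrm E\,\psi(Yf(X))$ when the marginal is $p$ and the regression function is $r$. For a signed measure $\nu$, put $\nu(f)=\sum_x\nu(x)f(x)$. Unless stated otherwise, the positive constants $c,C$ depend only on $\phi$ and $\eta$.

### 2.2. *Main tools*

The first tool is symmetrization combined with contraction.

**Lemma 1** [12]. *Let $(X_j,Y_j,I_j)$ be i.i.d. with $I_j\in\{0,1\}$ and $\mathrm E\sum_jI_j=N$. Let $\sigma_j$ be independent random signs and let $\ell$ be $L$-Lipschitz. For a set $\mathcal B$ of functions, put $S(f)=\sum_jI_j\ell(Y_jf(X_j))$. Then*
$$\mathrm E\sup_{f\in\mathcal B}|S(f)-\mathrm ES(f)|\le4L\,\mathrm E\sup_{f\in\mathcal B}\Big|\sum_j\sigma_jI_jf(X_j)\Big|+|\ell(0)|\sqrt N.$$

The second is the restricted invertibility theorem in the form of Spielman and Srivastava. The weighted version follows by approximating the weights from below by rationals and repeating columns.

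**Lemma 2** [19]. *Let $\pi$ be a finite measure on $\mathcal X$, and let $v_x$ be Euclidean vectors with $\int v_xv_x^{\top}d\pi\preceq I$ and $\int|v_x|^2d\pi>s$. Then some $\lfloor s/4\rfloor$ of these vectors have Gram matrix at least $\frac{s}{4\pi(\mathcal X)}I$.*

The third is standard error reduction (compare [11]).

**Lemma 3.** *For $0<\varepsilon\le1$, we have $\Gamma_{1+\varepsilon}\le(2\Gamma_\alpha)^{C_\alpha\log(2/\varepsilon)}$.*

**Proof.** For $1\le|t|\le\alpha$ we have $\operatorname{sgn}t=(t/\alpha)(1-u)^{-1/2}$ with $u=1-t^2/\alpha^2$. Truncate the binomial series after $C_\alpha\log(2/\varepsilon)$ terms, apply the resulting polynomial to each entry of $(\langle a_h,k_x\rangle)$, and rescale. The factorization norm of a matrix is subadditive, and it is submultiplicative under entrywise products. □

## 3. Bounds of Sample Error

We begin with a decomposition that holds for every kernel.

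**Theorem 1.** *For every kernel $K$ and integer $M\ge16$, there are $T\ge0$ and points $x_1,\dots,x_M$, not necessarily distinct, with the following properties.*

(i) *For all $f\in\mathcal H$ and $x\in\mathcal X$,*
$$f(x)^2\le T\|f\|^2+\sum_{i=1}^Mf(x_i)^2.\tag{3.1}$$

(ii) *If $T>0$, then for every probability measure $p$ there are a set $\Pi$ of $\lfloor M/16\rfloor$ points and a linear map $e\mapsto u_e$ from $\mathbb R^\Pi$ to $\mathcal H$ such that $u_e=e$ on $\Pi$ and*
$$T\|u_e\|^2+M\int u_e^2\,dp\le48|e|^2,\qquad \|u_e\|_\infty^2\le48|e|^2.\tag{3.2}$$

**Proof.** Inequality (3.1) holds for large $T$ with all $x_i$ equal, because $|f(x)-f(x_1)|\le2\|f\|\max_y\sqrt{K(y,y)}$. There are finitely many lists of $M$ points. Hence there is a least $T\ge0$ for which some list satisfies (3.1). Fix such a list.

Suppose that $T>0$. Choose $x_1',\dots,x_M'$ to maximize the determinant of the positive definite form $\frac T2\|f\|^2+\sum_if(x_i')^2$, and let $L$ be the reproducing kernel of this form. By the minimality of $T$, some $x$ has $L(x,x)>1$. As in the exchange method of optimal design [7], replacing $x_i'$ by $x$ multiplies the determinant by
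$$(1+L(x,x))(1-L(x_i',x_i'))+L(x,x_i')^2.$$
This factor is at most $1$, so $L(x_i',x_i')>1/2$ for every $i$.

Let $\pi$ be the sum of $Mp$ and the counting measures of the two lists, so that $\pi(\mathcal X)=3M$. Let $P$, $\Sigma'$ and $\Sigma$ be the matrices of the forms $\|f\|^2$, $\sum_i f(x_i')^2$ and $\int f^2d\pi$. The quantity
$$\operatorname{tr}[(TP+\Sigma)^{-1}\Sigma]=\dim\mathcal H-T\operatorname{tr}[(TP+\Sigma)^{-1}P]$$
increases with $\Sigma$. It is therefore at least
$$\operatorname{tr}[(TP+\Sigma')^{-1}\Sigma']\ge\frac12\sum_iL(x_i',x_i')>\frac M4.$$

Apply Lemma 2 to the representers of point evaluations for the form $Q=TP+\Sigma$. We obtain a set $\Pi$ whose Gram matrix is at least $I/48$. The interpolant $u_e$ of least $Q$-norm is linear in $e$ and has $Q(u_e)\le48|e|^2$. Together with (3.1), this gives (3.2). □

By (3.1) and the Riesz theorem, there are vectors $k_x=(k_x^0,k_{x,1},\dots,k_{x,M})$ in $(\mathcal H/\mathbb R)\oplus\mathbb R^M$ with
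$$|k_x|\le1,\qquad f(x)=\sqrt T\langle k_x^0,f\rangle+\sum_ik_{x,i}f(x_i).\tag{3.3}$$

**Remark 1.** The number $M$ measures complexity. Once the $M$ values $f(x_i)$ are frozen, the remaining kernel is bounded by $T$. For Lipschitz losses the algorithm then has uniform stability of order $T/(\lambda m)$ [3]. The next two propositions treat small and large values of this ratio.

**Proposition 1.** *Let $0<\delta\le\eta/64$, $0<\omega\le1$, $N=\omega m\ge3$ and $M=\lfloor\delta^4N/\log N\rfloor\ge16$. Take $T$, $x_i$ and $k_x$ as above. Let $p$ be a probability measure, let $|r|\le1-2\eta$, and let $\nu$ satisfy $|\sum_x\nu(x)k_x|\le2/\sqrt N$. Then there is a probability measure $\pi$ with the following property.*

*Let $\rho_0$ have marginal $(1-\delta)p+\delta\pi$ and regression function $r$. Draw each of $m$ examples from $\rho_0$ with probability $\omega$, and otherwise from any fixed distribution. Let $\mathcal E^0(f)$ be $N^{-1}$ times the total $\phi$-loss on the examples drawn from $\rho_0$. With probability at least $0.9$, every $f\in\mathcal H$ with*
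$$\mathcal E^0(f)+\frac{T}{\delta^2N}\|f\|^2\le\mathcal E^0(a)+\delta\tag{3.4}$$
*satisfies*
$$\max\{\mathcal E_{p,r}(f)-\mathcal E_{p,r}(a),\ |\nu(f)|,\ |\nu(1)|\}\le C\delta.\tag{3.5}$$

**Proof.** *Step 1: the measure $\pi$.* Put $v=\sum_x\nu(x)k_x$, $s_i^2=\int k_{x,i}^2\,dp$ and
$$w_i=s_i\sqrt{\frac{\log N}N}+\frac{\log N}N+|v_i|.$$
Since $\sum_i s_i^2\le1$, the Cauchy–Schwarz inequality gives $\sum_iw_i\le4\delta^2$. Let $\pi$ choose an index $i$ with probability proportional to $w_i$ and return $x_i$. Define
$$[f]=\sqrt{T/N}\,\|f\|+\sum_iw_i|f(x_i)|.$$
By (3.3), $|\nu(f)|\le2[f]$. In particular $|\nu(1)|\le8\delta^2$.

*Step 2: localization.* Each index $i$ is drawn with each label at least $\eta Nw_i/(4\delta)\ge16\log N$ times in expectation. By the Chernoff bound, all these counts are at least half their means, except with probability $2MN^{-2}$. By Chebyshev's inequality, $\mathcal E^0(a)\le\mathcal E_{p,r}(a)+C\delta$ with probability at least $0.99$.

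On these events the right side of (3.4) is at most $C$, and (2.3) gives
$$\mathcal E^0(f)\ge\frac c\delta\sum_iw_i|f(x_i)|.$$
So (3.4) puts $f$ in a fixed set $\mathcal B=\{f:[f]\le C\delta\}$. This bounds $|\nu(f)|$.

*Step 3: uniform convergence on $\mathcal B$.* Let $I_j$ indicate that example $j$ came from the component $p$ of $\rho_0$, and put $\xi=N^{-1}\sum_j\sigma_jI_jk_{X_j}$. Then $\mathrm E|\xi^0|\le N^{-1/2}$. Bernstein's inequality gives $\operatorname{Prob}\{|\xi_i|>uw_i\}\le2N^{-cu}$ for $u\ge1$. Since $M\le N$, it follows that $\mathrm E\max_i|\xi_i|/w_i\le C$. By (3.3),
$$\mathrm E\sup_{f\in\mathcal B}\Big|\frac1N\sum_j\sigma_jI_jf(X_j)\Big|\le C\delta.$$
Apply Lemma 1 to $\psi$, then Markov's inequality, and use $0\le\psi\le\phi$. With probability at least $0.99$, every $f\in\mathcal B$ has $(1-\delta)\mathcal E_{p,r}(f)\le\mathcal E^0(f)+C\delta$. Together with (3.4) and Step 2, this proves (3.5). □

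When the stability ratio is not small, the algorithm follows the noise.

**Proposition 2.** *Let $T>0$, let $\Pi$ be as in Theorem 1, and suppose that $\lambda\le AT/m$ and $C_A\le|\Pi|\le m$. Then some $\rho\in\mathcal P_\eta(\mathcal C)$ has $\mathrm E\Delta_\rho(f_{\mathbf z})\ge c_A|\Pi|/m$. Here $c_A$ and $C_A$ depend only on $A$, $\phi$ and $\eta$.*

**Proof.** Let $q$ be a large integer, fixed below. In this proof $C$ may depend on $A$ but not on $q$. Take $C_A=2q$ and any $h\in\mathcal C$. Give mass $q/m$ to each of $n=\lfloor|\Pi|/(2q)\rfloor$ points of $\Pi$, called *sites*. Put the remaining mass, which is at least $1/2$, on another point $x_0\in\Pi$.

Call a site *regular* if it is sampled between $q/2$ and $2q$ times, and at least $\eta q/2$ times with each label. For large $q$, the following hold together with probability at least $1/2$:

- at least $0.9n$ sites are regular;
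- at most $2nq$ examples fall on sites;
- each label occurs at least $\eta m/4$ times at $x_0$.

Work on this event and write $f=f_{\mathbf z}$. From $\mathcal E_m(f)\le\phi(0)$ and (2.3) we get $|f(x_0)|\le C$. Compare $f$ in (2.1) with the constant $f(x_0)$. The losses at $x_0$ cancel, and (2.3) yields
$$\lambda\|f\|^2\le\frac{Cnq}m,\qquad\sum_{x\text{ regular}}|f(x)|\le Cn.$$
Let $u_x$ interpolate the indicator of $x$ on $\Pi$, and put $b_x=2\lambda\langle f,u_x\rangle$. By (3.2) and linearity,
$$\sum_xb_x^2\le\frac{192\lambda^2\|f\|^2}T\le\frac{Cnq}{m^2}.$$
Hence at least $n/2$ regular sites have $|f(x)|\le C$ and $|b_x|\le C\sqrt q/m$.

For a site $x$, delete the examples at $x$ from the objective (2.1). Let $V_x(t)$ be the infimum of what remains over functions with value $t$ at $x$. This function is convex. Testing with $f+su_x$ gives the upper bound in
$$0\le V_x(f(x)+s)-V_x(f(x))-b_xs\le\frac{48A}ms^2,$$
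and the lower bound then follows from convexity. So every subgradient of $V_x$ at $0$ has modulus at most $|b_x|+192A|f(x)|/m$. At the sites just found this is at most $C\sqrt q/m$. Fix $q$ so large that $C\sqrt q<|\phi'(0)|q/2$.

Call a site $x$ *free* if it is sampled $q_x\in[q/2,2q]$ times and all subgradients of $V_x$ at $0$ have modulus less than $|\phi'(0)|q/(2m)$. We have shown that the expected number of free sites is at least $n/4$.

Whether $x$ is free does not depend on the labels at $x$. Given that it is free, all those labels are wrong with probability at least $\eta^{2q}$. In that case $f_{\mathbf z}(x)$ minimizes $V_x(t)+(q_x/m)\phi(-h(x)t)$. This convex function strictly decreases from $0$ in the direction $-h(x)$, so $x$ is misclassified. Therefore
$$\mathrm E\Delta_\rho(f_{\mathbf z})\ge(1-2\eta)\eta^{2q}\,\frac{nq}{4m}.\qquad\square$$

## 4. Bounds of Regularization Error

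We now turn a failure of approximation into a failure of classification. The first step is duality.

**Lemma 4.** *Let $|k_x|\le1$ and $0<N\le\Gamma_\alpha^2$. There are $h\in\mathcal C$ and a signed measure $\nu$ with*
$$\|\nu\|_1=1,\qquad|\nu|\{\nu h<0\}\le1/\alpha,\tag{4.1}$$
*and $|\sum_x\nu(x)k_x|\le2/\sqrt N$.*

**Proof.** Put $R=\sqrt N/2<\Gamma_\alpha$. For some $h$, the compact convex sets $\{(\langle u,k_x\rangle)_x:|u|\le R\}$ and $\{g:1\le hg\le\alpha\}$ are disjoint. A separating functional $\nu$ with $\|\nu\|_1=1$ satisfies
$$R\Big|\sum_x\nu(x)k_x\Big|<|\nu|\{\nu h>0\}-\alpha|\nu|\{\nu h<0\}.$$
Both claims follow. □

If the positive class is made heavy enough, a function that competes with the constant $a$ and is almost annihilated by $\nu$ must have many wrong signs.

**Theorem 2.** *There are $\alpha>1$ and $\delta_0,\gamma>0$, depending only on $\phi$ and $\eta$, with the following property. Let $h,\nu$ satisfy (4.1), and put $r=(1-2\eta)h$. Then there is a probability measure $p$ such that every function $f$ with*
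$$\max\{\mathcal E_{p,r}(f)-\mathcal E_{p,r}(a),\ |\nu(f)|,\ |\nu(1)|\}\le\delta_0$$
*satisfies $p\{\operatorname{sgn}f\ne h\}\ge\gamma$.*

**Proof.** Let $G(t)=\Psi(-t)$, let $s>0$ be its right derivative at $t_1$, and put
$$D(t)=G(t)-G(a)-s(t-a).$$
The convex function $D$ is minimized at $t_1$. Since $G$ is not affine on $[0,t_1]$, the slope $s$ exceeds that of the chord of $G$ over $[0,a]$. Hence $\zeta:=D(0)>0$. With $\zeta'=-D(t_1)\ge0$, we get
$$D(t)\ge\zeta-(\zeta+\zeta')\mathbf 1\{t\ge0\}.\tag{4.2}$$

For a large constant $B\ge1$ and all $t$,
$$B(\Psi(t)-\Psi(a))\ge s(a-t)-\zeta/10,\tag{4.3}$$
$$B(\Psi(\pm t)-\Psi(\pm a))\ge s|t-a|-CB.\tag{4.4}$$
Indeed, (4.3) is trivial for $t\ge a-\zeta/(10s)$. For smaller $t$ it follows from convexity, because $a$ is the smallest minimizer of $\Psi$. Inequality (4.4) follows from $\Psi(t)\ge c|t|$.

Put
$$S_+=\{\nu>0,\,h=1\},\qquad S_-=\{\nu<0,\,h=-1\},\qquad S_0=\{\nu h<0\}.$$
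Let $\tilde p=|\nu|$ on $S_-$ and $\tilde p=B|\nu|$ elsewhere. Its total mass is at most $B$. Let $p$ be its normalization.

Use the definition of $D$ on $S_-$, (4.3) on $S_+$ and (4.4) on $S_0$. This gives
$$B\delta_0\ge\sum_x\tilde p\,[\Psi(hf)-\Psi(ha)]\ge-s\,\nu(f-a)+\sum_{S_-}|\nu|D(f)-\frac\zeta{10}-\frac{CB}\alpha.$$
Moreover, $|\nu(f-a)|\le(1+a)\delta_0$ and $|\nu|(S_-)\ge(1-\delta_0)/2-1/\alpha$. For large $\alpha$ and small $\delta_0$ we obtain
$$\sum_{S_-}|\nu|D(f)\le\zeta/5,\qquad|\nu|(S_-)\ge2/5.$$
By (4.2), $|\nu|(S_-\cap\{f\ge0\})\ge\zeta/(5(\zeta+\zeta'))$. All these points are misclassified, and dividing by $B$ gives $\gamma$. □

## 5. Applications to Regularization Algorithms

The two preceding sections combine into our main result.

**Theorem 3.** *For every loss $\phi$ and every $0<\eta<1/2$, there are $\alpha>1$ and $c,m_0>0$ such that the following holds. For every class $\mathcal C$ and every $m$ with $m_0\le m\le\Gamma_\alpha(\mathcal C)^2$,*
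$$\inf_{K}\ \inf_{\lambda>0}\ \sup_{\rho\in\mathcal P_\eta(\mathcal C)}\mathrm E\,\Delta_\rho(f_{\mathbf z})\ \ge\ \frac c{\log m},$$
*where the first infimum is over all positive semidefinite kernels.*

**Proof.** Take $\alpha,\delta_0,\gamma$ from Theorem 2. Fix $\delta\le\eta/64$ so that the right side of (3.5) is at most $\delta_0$. Given $K$ and $\lambda$, apply Theorem 1 with $M=\lfloor\delta^4m/\log m\rfloor$.

If $\lambda<T/(\delta^2m)$, then $T>0$. Proposition 2 with $A=\delta^{-2}$ gives error at least $cM/m$, which is of order $1/\log m$.

Otherwise, take $h,\nu$ from Lemma 4, with $N=m$ and the vectors (3.3). Take $p$ from Theorem 2, and take $\rho=\rho_0$ from Proposition 1 with $\omega=1$ and $r=(1-2\eta)h$. Constants carry no penalty, so $f_{\mathbf z}$ satisfies (3.4). With probability at least $0.9$, Theorem 2 then gives $\Delta_\rho(f_{\mathbf z})\ge(1-2\eta)(1-\delta)\gamma$. □

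The same norm gives an upper bound by a standard argument.

**Theorem 4.** *Let $0<\varepsilon\le1$. There are $K$ and $\lambda$ such that $\mathrm E\Delta_\rho(f_{\mathbf z})\le C\varepsilon$ for all $\rho\in\mathcal P_\eta(\mathcal C)$ and all $m\ge\Gamma_{1+\varepsilon}^2/\varepsilon^3$.*

**Proof.** Take the vectors in (2.2) for $\alpha=1+\varepsilon$. Put $K(x,x')=\langle k_x,k_{x'}\rangle$ and $\lambda=\varepsilon/\Gamma_{1+\varepsilon}^2$. The function $g(x)=a\langle a_h,k_x\rangle$ is bounded by $2a$. Its expected $\phi$-loss is at most $\Psi(a)+C\varepsilon$, and $\lambda\|g\|^2\le a^2\varepsilon$.

We have $\|f_{\mathbf z}\|\le R:=\sqrt{\phi(0)/\lambda}$. Except with probability $2e^{-cm}$, each label has frequency at least $\eta/2$. Then $\mathcal E_m(f_{\mathbf z})\le\phi(0)$ bounds the modulus of the offset by $R+C$. Over this set of functions, Lemma 1 bounds the expected uniform deviation of the empirical $\psi$-risk by $C(1+R)/\sqrt m\le C\varepsilon$.

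Comparing with $g$ and using $\psi\le\phi$, the $\psi$-risk of $f_{\mathbf z}$ exceeds $\Psi(a)$ by at most $C\varepsilon$ in expectation on this event. A wrong sign costs at least $\Psi(0)-\Psi(a)>0$ in conditional risk, and the claim follows. □

Let $m_\phi(\mathcal C,\varepsilon)$ be the least sample size from which on some $K$ and $\lambda$, which may depend on $m$, give expected error at most $\varepsilon$ throughout $\mathcal P_\eta(\mathcal C)$. Theorems 3 and 4 and Lemma 3 give the following.

**Corollary 1.** *With $\Gamma=\Gamma_{3/2}(\mathcal C)$ and $0<\varepsilon\le1$,*
$$c\min\{\Gamma^{c},e^{c/\varepsilon}\}\le m_\phi(\mathcal C,\varepsilon)\le(2\Gamma)^{C\log(2/\varepsilon)}.$$
*Hence a sequence of classes $\mathcal C_d$ can be learned by (2.1) from $\exp(\operatorname{polylog}(d/\varepsilon))$ noisy examples if and only if $\log\Gamma(\mathcal C_d)\le\operatorname{polylog}d$. This condition does not depend on the loss or on the noise rate.*

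For the necessity of the condition, take $\varepsilon=1/d$.

**Example 1 (Majorities and disjunctions).** Let $d=2t$ and $F:\{\pm1\}^t\to\{\pm1\}$. Let $\mathcal C_F$ consist of the functions $F(\pm x_{i_1},\dots,\pm x_{i_t})$ on $\{\pm1\}^d$, with $i_j\in\{2j-1,2j\}$. Sherstov's pattern matrix method [18] gives $\Gamma_{3/2}(\mathcal C_F)\ge c\,2^{\deg(F)/2}$. Here $\deg(F)$ is the least degree of a polynomial uniformly within $1/3$ of $F$. It has order $t$ for majority and order $\sqrt t$ for disjunction [17].

Thus, for large $d$ and every kernel, the worst-case error stays above $c/\log m$ up to $m=2^{cd}$ for majorities, and up to $m=2^{c\sqrt d}$ for disjunctions. Both classes consist of halfspaces with margin at least $c/d$. The linear SVM learns them from polynomially many clean examples, and other algorithms learn them from noisy examples in polynomial time [4]. For majorities our bound is exponential in the inverse margin.

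**Example 2 (Thresholds).** The best margin for thresholds on $n$ points has order $1/\log n$ [8], so $\Gamma_\alpha\to\infty$ with $n$. For noisy thresholds on $[0,1]$, Theorem 3 therefore applies to every $m\ge m_0$. No choice of $K_m$ and $\lambda_m$ gives a distribution-free polynomial rate, although the class has VC dimension one.

**Remark 2.** The loss must be bounded below. When $\eta$ is known, the corrected logistic loss of Natarajan et al. [16] is convex, unbounded below, and cancels the noise in expectation.

By Corollary 1, SVMs and regularization networks have essentially the same power under noise of constant rate. We now show that this fails when the rate varies. We also allow the SVM to choose $\lambda$ from the data.

**Theorem 5.** *Let $\phi(t)=(1-t)_+$. There are absolute constants $\alpha,c,C$ with the following property. Let $\mathcal F$ be a class of functions $r$ with $\tau\le|r|\le1/2$, and suppose that*
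$$C\tau^{-11}\le m\le\Gamma_\alpha(\operatorname{sgn}\mathcal F)^2.$$
*For every kernel there is a distribution with $f_\rho=\chi r$, where $r\in\mathcal F$ and $\chi:\mathcal X\to(0,1]$, such that with probability at least $1/2$,*
$$\Delta_\rho(f_{\mathbf z})\ge\frac{c\,\tau^6}{\log m}\qquad\text{simultaneously for all }\lambda>0.$$
*For a single $\lambda$ fixed in advance, the same bound holds with a constant function $\chi$.*

**Proof.** We use the earlier results with $\eta=1/4$, $a=1$ and $\psi=\phi$. For small absolute constants $c_1,c_2$, put
$$\delta=c_1\tau,\qquad\omega=\frac{c_2\delta^4}{\log m},\qquad n=\Big\lfloor\Big(\frac{\delta\omega}{100}\Big)^2m\Big\rfloor,\qquad\theta=\sqrt{n/m}.$$
Let $N$, $M$ and $T$ be as in Proposition 1. The assumption on $m$ makes $n$ as large a constant as we need, and $n\le\lfloor M/16\rfloor$.

*Step 1: the distribution.* Take $h=\operatorname{sgn}r$ and $\nu$ from Lemma 4, and $p$ from Theorem 2. Put $p'=p/(Z|r|)$, where $Z\le1/\tau$ normalizes the measure. With $\bar t$ the truncation of $t$ to $[-1,1]$, the conditional hinge risk is
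$$1-r\bar t+\tfrac{1-r}2(t-1)_++\tfrac{1+r}2(-t-1)_+.$$
Since $(1\pm|r|)/|r|$ decreases with $|r|$, every $f$ satisfies
$$\mathcal E_{p,h/2}(f)-\mathcal E_{p,h/2}(1)\le\tfrac Z2\,[\mathcal E_{p',r}(f)-\mathcal E_{p',r}(1)].\tag{5.1}$$

Take $\rho_0$ from Proposition 1 for $p'$ and $r$. If $T>0$, apply Theorem 1(ii) to the marginal of $\rho_0$ and choose $n$ sites in $\Pi$. If $T=0$, use any list of $n$ points as sites. Let $\rho_1$ be uniform on the sites, with regression function $\theta r$. Put $\rho=\omega\rho_0+(1-\omega)\rho_1$. The two components have the same Bayes classifier, so $\Delta_\rho=\omega\Delta_{\rho_0}+(1-\omega)\Delta_{\rho_1}$.

Let $\mu_x$ be $1/m$ times the sum of the labels drawn from $\rho_1$ at site $x$. Then $\mathrm E\sum_x|\mu_x|\le2\theta$. With probability at least $0.9$, we have $\sum_x|\mu_x|\le\delta\omega/2$ and at most $2N$ examples come from $\rho_0$. On the examples from $\rho_1$, no function improves on the constant $1$ by more than $2\sum_x|\mu_x|$ in (2.1). Hence, for all $\lambda$,
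$$\mathcal E^0(f_{\mathbf z})+\frac\lambda\omega\|f_{\mathbf z}\|^2\le\mathcal E^0(1)+\delta\le C.\tag{5.2}$$

*Step 2: $\lambda\ge T/(\delta^2m)$.* Here (5.2) implies (3.4). For small $c_1$, Proposition 1, (5.1) and Theorem 2 give $p\{\operatorname{sgn}f_{\mathbf z}\ne h\}\ge\gamma$. Thus $\Delta_\rho(f_{\mathbf z})\ge\omega(1-\delta)\gamma/Z\ge c\omega\tau$.

*Step 3: $\lambda<T/(\delta^2m)$.* Now $T>0$. By optimality, the contribution of the $\rho_1$-examples at each site $x$ to (2.1) has a subgradient $\beta_x$ at $f_{\mathbf z}(x)$ such that, for all $e$ supported on the sites,
$$|\langle\beta,e\rangle|\le\frac1m\sum_{j\text{ from }\rho_0}|u_e(X_j)|+2\lambda\|f_{\mathbf z}\|\|u_e\|.\tag{5.3}$$
By (3.2) and Lemma 1, the supremum of the first term over $|e|\le1$ has expectation at most
$$C\omega/\sqrt M+C\sqrt N/m\le C\omega/\sqrt M.$$
By (3.2) and (5.2), the second term is at most $C\omega/(\delta\sqrt N)\le C\omega/\sqrt M$. So, outside a further event of probability $0.1$ that does not depend on $\lambda$,
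$$|\beta|^2\le C\omega^2/M\le Cc_2/m.\tag{5.4}$$

Call a site *misleading* if $h(x)\mu_x\le-1/\sqrt{mn}$. Since $m/n$ is at least a large multiple of $\log^2m$, with high probability every site is drawn between $m/(2n)$ and $2m/n$ times from $\rho_1$. Given these counts, the variables $mh(x)\mu_x$ are independent. Their means are at most $\sqrt{m/n}$ and their variances are at least $3m/(8n)$. The Berry–Esseen and Hoeffding inequalities show that, with probability at least $0.9$, there are at least $c_3n$ misleading sites. The constant $c_3>0$ does not depend on $c_2$.

If a misleading site has $h(x)f_{\mathbf z}(x)>-1$, convexity gives $|\beta_x|\ge1/\sqrt{mn}$. By (5.4), this happens at no more than $Cc_2n\le c_3n/2$ sites when $c_2$ is small. The other misleading sites are misclassified. Hence $\Delta_\rho(f_{\mathbf z})\ge c\theta\tau\ge c\tau^6/\log m$. The exceptional events in Steps 1–3 have total probability at most $0.4$.

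*Step 4: a fixed $\lambda$.* Recompute $T$ with $M=\lfloor\delta^4m/\log m\rfloor$. If $\lambda\ge T/(\delta^2m)$, construct $\rho_0$ with $N=m$ and use it alone, as in Step 2. Then $\chi=1$.

Otherwise use $\rho_1$ alone, with the same $n$ and $\theta$ and with sites in the new set $\Pi$. Then $\chi=\theta$ and the first term in (5.3) is absent. Also $\lambda\|f_{\mathbf z}\|^2\le2\sum_x|\mu_x|\le\delta\omega$. So again $|\beta|^2\le Cc_2/m$, and the rest of Step 3 applies. □

**Example 3 (SVMs and regularization networks).** Let $t$ be odd and $d=2t$. With the indices of Example 1, let $\mathcal F$ consist of the linear functions
$$r(x)=d^{-1}(\pm x_{i_1}\pm\dots\pm x_{i_t}).$$
Then $\tau=1/d$, and $\operatorname{sgn}\mathcal F$ is the class of majorities. Suppose that $Cd^{11}\le m\le2^{cd}$. By Theorem 5, for every $K$ and $\lambda$ there is a distribution with a *linear* regression function on which the SVM has expected error at least $cd^{-7}$.

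Now take the square loss and $K(x,x')=x\cdot x'/d$. Each of these regression functions has norm at most $1$. Repeat the proof of Theorem 4 with $g=f_\rho$ and $\lambda=m^{-1/3}$. The excess $\psi$-risk is $O(m^{-1/3})$, and a wrong sign at $x$ costs at least $f_\rho(x)^2$. The regularization network therefore has error $O(m^{-1/6})$, uniformly in $d$.

**Remark 3.** Hamm and Steinwart [9] observe that smoothness of $f_\rho$ seems of little use to the hinge loss, whose minimizer is $\operatorname{sgn}f_\rho$. Example 3 confirms this for the misclassification error itself and for all kernels.

## 6. Conclusion

We have shown that, under label noise, the power of regularization with the best kernel is governed by the approximate factorization norm of the target class. All three factors singled out in [5] enter the proof. Complexity and stability together decide whether the algorithm generalizes or follows the noise. When it generalizes, the noise prevents it from using large function values, on which its success with clean separable data depends.

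Three restrictions remain. First, the proofs use the unpenalized offset, which is standard for SVMs but absent from the scheme in [5]. Second, we have covered data-dependent choices of $\lambda$ only for SVMs and with variable noise. Third, we do not know whether $c/\log m$ in Theorem 3 can be replaced by a constant.
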